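\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ck}[1]{\mathrm{C}^{#1}}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Optimal Gradient Descent on Point Clouds,\\ with and without Local Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately an energy can be minimised over a $d$-dimensional $\Ck{s}$ manifold, $s\ge2$, that is seen only through $n$ random samples.
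Hauptmann, Korolev and Thorpe proved that a two-step gradient scheme approaches a stable minimiser, with an error bound that is at best of order $(\log n/n)^{1/(d+1)}$.
We keep the two steps, change how the geometry is estimated, and determine the minimax error.
It is $n^{-\theta/d}$, with no logarithm, where $\theta=s-1$ in general and $\theta=s$ if the ambient gradient vanishes at the minimiser.
It is reached with a fixed step size in $O(\log n)$ iterations.
The convergence theorem extends to degenerate and non-isolated minimisers.
If the cloud may be refined locally in $R$ rounds of $n$ samples, the minimax error becomes $n^{-(\theta+\theta^2+\dots+\theta^R)/d}$.
As an application we obtain an error bound for learned operator corrections that are accurate only at the training samples.
\end{abstract}

\noindent\textbf{Keywords:} optimisation on manifolds, point clouds, minimax rates, adaptive sampling

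\noindent\textbf{MSC:} 65K10, 62C20, 62R30, 90C26

\section{Introduction}\label{sec:Intro}

High-dimensional data often has few degrees of freedom, and a common model places it on a $d$-dimensional manifold $\cM\subset\R^D$.
Using this model as prior knowledge in a variational problem means minimising an energy $\cE$ over $\cM$.
Usually one has no description of $\cM$ other than samples $x_1,\dots,x_n\in\cM$, so the accuracy of the solution is limited by the data.

Hauptmann, Korolev and Thorpe~\cite{HKT} alternate a gradient step along an estimated tangent space with a step back towards the manifold, both built from local PCA at a radius $\eps$.
Their main result, the last theorem of~\cite[Section~2.3]{HKT}, assumes that the exact flow is dissipative around a local minimiser $\xi^*$.
Together with their consistency estimates it gives
\begin{equation}\label{eq:HKT}
\limsup_{k\to\infty}\|\xi^k-\xi^*\|\le C(\tau+\eps+\alpha+r)\quad\text{with probability at least }1-Cne^{-cn\alpha\eps^d}.
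\end{equation}
Here $\xi^k$ are the iterates, $\tau$ is the step size and $r$ bounds the distance of the iterates from $\cM$.
The best choice of $\alpha$ and $\eps$ gives the order $(\log n/n)^{1/(d+1)}$, and $\tau$ must then be equally small.
They also suggest, on numerical evidence, that the cloud should be refined near the minimiser.
In this paper we find the best possible bound in~\eqref{eq:HKT}, both for a fixed cloud and under such refinement.

\paragraph{Manifold recovery from samples.}
Fitting a polynomial over an estimated tangent plane is an established way to exploit smoothness; see Cazals and Pouget~\cite{CP} and Sober and Levin~\cite{SL}.
For integer $s$, Aamari and Levrard~\cite{AL} estimate a $\Ck{s}$ manifold and its tangent spaces uniformly at the rates $(\log n/n)^{s/d}$ and $(\log n/n)^{(s-1)/d}$, which are optimal up to the logarithms.
The logarithms come from the largest hole in the cloud.
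For function approximation in integral norms, Krieg, Novak and Sonnleitner~\cite{KS,KNS} avoid them by adapting the radius of the fit to the local spacing of the points.
Our charts combine these ideas with local polynomial reproduction~\cite{Wendland}.

\paragraph{Gradient descent on unknown manifolds.}
Apart from~\cite{HKT}, the closest work is by Shustin, Avron and Sober~\cite{SAS}.
They build Riemannian gradient methods from high-order moving least squares on quasi-uniform samples, and analyse convergence to approximate stationarity in the manner of~\cite{BAC}.
Kharitenko et al.~\cite{Score} prove approximate stationarity when the geometry is supplied by a learned score.
Inserting the estimates of~\cite{AL} into a stability argument leads to the rate $(\log n/n)^{(s-1)/d}$ at a non-degenerate minimiser.
We regard this rate, which is already better than~\eqref{eq:HKT}, as the benchmark.

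\paragraph{Adaptive sampling.}
Bello-Rivas et al.~\cite{BGGK} locate equilibria on a manifold by sampling it around the current iterate.
McPherson and Maggioni~\cite{MM} use a local sampler to compute Fr\'echet means, with objective gap $O(1/T)$ from $\widetilde O(T^{4d+3})$ samples.
Their objective depends on the unknown geodesic distance, so their problem is not contained in ours.
Resampling around a pilot estimate is also known to help in locating the maximum of a noisy regression function~\cite{BGZ}.

\paragraph{Main contributions.}
Let $\ell$ be a bound on $\|\nabla\cE(\xi^*)\|$, the size of the Lagrange multiplier of the constraint, and put
\begin{equation}\label{eq:omega}
\omega(h)=\ell h^{s-1}+h^s .
\end{equation}
\begin{enumerate}
\item Under the stability assumption of~\cite{HKT}, our scheme converges linearly, with a step size independent of $n$, to within $O(\omega(n^{-1/d}))$ of $\xi^*$ (Theorem~\ref{thm:main}).
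This removes the logarithm from the benchmark, and gains a further factor $n^{-1/d}$ when $\ell=0$.
No bandwidth has to be chosen and the sampling density need only be bounded below.
\item Stability can be weakened to a \L ojasiewicz inequality of order $p\in[2,s]$, and the error is then $O(\omega(n^{-1/d})^{1/(p-1)})$.
Non-isolated minimisers are allowed at the cost of a logarithm.
\item For $p=2$, with $R$ rounds of local refinement the error is the $R$-fold iterate of $\delta\mapsto\omega(Cn^{-1/d}\delta)$ (Theorem~\ref{thm:refine}).
For $s>2$, accuracy $\delta$ then costs $(\log\log(1/\delta))^{1+o(1)}$ samples in total, whereas a fixed cloud needs a power of $1/\delta$.
\item For $p=2$ and every fixed $R\ge1$, no algorithm improves on these bounds by more than a constant factor (Theorem~\ref{thm:lower}).
This holds for all $\ell\in[0,1]$ when $D\ge2d+1$, and for $\ell=1$ in every codimension.
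For a single cloud and $\ell$ of order one, the rate is optimal for every $p\in[2,s]$, and for $p=2$ it is optimal around every non-degenerate $\Ck{2}$ instance with $\nabla\cE(\xi^*)\ne0$ (Proposition~\ref{prop:twopoint}).
\end{enumerate}
The upper bounds rest on the observation that the cloud has to be fine only at the minimiser.
Elsewhere its holes may grow in proportion to the distance from $\xi^*$, because the errors they cause are dominated by the gradient.

\paragraph{Organisation of the paper.}
Section~\ref{sec:GD} defines the scheme and proves the upper bounds, and Section~\ref{sec:Lower} proves the lower bounds.
Section~\ref{sec:Correction} treats operator correction.
Section~\ref{sec:Summary} summarises the results and their limits.

\section{Gradient Descent on Learned Manifolds}\label{sec:GD}

Balls are closed and matrices carry the operator norm.
We write $\Pi_y$ for the orthogonal projection onto the tangent space $\cT_y\cM$, and $g(y)=\Pi_y\nabla\cE(y)$ for the Riemannian gradient.
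The bound $\|\varphi\|_{\Ck{s}}\le L$ means that the derivatives of $\varphi$ up to order $\lceil s\rceil-1$ are bounded by $L$, and that the last of them is H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.
Fix $2\le p\le s$, $L\ge1$, $\ell\in[0,L]$ and $r_0,\mu\in(0,1]$.

\begin{itemize}
\item[(A1)] $\cM\subset\R^D$ is a compact $d$-dimensional submanifold without boundary.
For each $y\in\cM$ there is $\varphi_y\colon\cT_y\cM\cap B(0,r_0)\to(\cT_y\cM)^\perp$ with $\varphi_y(0)=0$, $D\varphi_y(0)=0$ and $\|\varphi_y\|_{\Ck{s}}\le L$, whose graph $\{y+v+\varphi_y(v)\}$ lies in $\cM$ and contains $\cM\cap B(y,r_0)$.
\item[(A2)] $\cE\colon\R^D\to\R$ has an $L$-Lipschitz gradient, and $\|\nabla\cE\|\le L$ on $\cM$.
\item[(A3)] $\cS\subset\cM$ is a non-empty compact set on which $\cE$ equals a constant $\cE^*$ and $\|\nabla\cE\|\le\ell$.
For $y\in\cM$ with $0<\dist(y,\cS)\le r_0$,
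\[ \Delta(y):=\cE(y)-\cE^*>0\qquad\text{and}\qquad\|g(y)\|\ge\mu\,\Delta(y)^{1-1/p}. \]
\end{itemize}

The step size is any fixed $\tau\in(0,r_0/(16L^2)]$.
Constants $c,C>0$ may change from line to line.
In this section they depend only on $d,s,p,L,r_0,\mu,\tau$ and on the parameters $m,\eta,\nu_0$ introduced below.
They do not depend on $D$, $\ell$ or $n$.

We begin with inexact descent on a known manifold (Section~\ref{subsec:Known}).
We then learn the manifold from a fixed cloud (Section~\ref{subsec:Unknown}), and finally allow the cloud to be refined (Section~\ref{subsec:Refine}).

\subsection{Inexact gradient descent on known manifolds}\label{subsec:Known}

The arguments of this subsection are standard in the theory of error bounds and \L ojasiewicz inequalities, see~\cite{Ioffe,AB}.
We give them in the form that we need.

\begin{lemma}\label{lem:geom}
Assume (A1) and (A2), and let $x,y\in\cM$.
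\begin{enumerate}
\item[(i)] $\|(I-\Pi_y)(x-y)\|\le\frac{L}{r_0}\|x-y\|^2$ and $\|\Pi_x-\Pi_y\|\le C\|x-y\|$.
For $v\in\cT_y\cM\cap B(0,r_0)$ we have $\dist(y+v,\cM)\le\frac L2\|v\|^2$.
\item[(ii)] $\|g(x)-g(y)\|\le C\|x-y\|$ and $\cE(x)\le\cE(y)+\langle g(y),x-y\rangle+\frac{2L^2}{r_0}\|x-y\|^2$.
\item[(iii)] If (A3) holds and $\delta=\dist(y,\cS)\le r_0/2$, then $c\delta^p\le\Delta(y)\le C\delta^2$ and $c\delta^{p-1}\le\|g(y)\|\le C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\|D\varphi_y(v)\|\le L\|v\|$ and $\|\varphi_y(v)\|\le\frac L2\|v\|^2$; its first two bounds are trivial if $\|x-y\|>r_0$.
Part (ii) follows from (i) and (A2).
Points of $\cS$ are local minimisers on $\cM$, so $g=0$ on $\cS$, and (ii) gives the upper bounds in (iii).

For the lower bounds let $\delta>0$, and let $x$ minimise $\Delta(x)^{1/p}+\frac{\mu}{2p}\|x-y\|$ over $\cM\cap B(y,\delta)$.
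If $\|x-y\|<\delta$ then $x\notin\cS$, so by (A3) the Riemannian gradient of $\Delta^{1/p}$ at $x$ has norm at least $\mu/p$.
A short move against this gradient contradicts minimality.
Hence $\|x-y\|=\delta$, and comparing $x$ with $y$ gives $\Delta(y)^{1/p}\ge\frac{\mu}{2p}\delta$.
The lower bound on $\|g(y)\|$ now follows from (A3).
\end{proof}

\begin{remark}\label{rem:assumptions}
The setting of~\cite{HKT} is a special case.
A compact $\Ck{2}$ manifold satisfies (A1) with $s=2$, and a smooth one, as required by the sampling theorem of~\cite{HKT}, satisfies it for every $s$.
On $\cM$, the dissipativity assumption of~\cite{HKT} reads
\begin{equation}\label{eq:dissip}
\langle y-\xi^*,g(y)\rangle\ge\mu'\|y-\xi^*\|^2\qquad\text{for }y\in\cM\cap B(\xi^*,r').
\end{equation}
So the local minimiser $\xi^*$ is an isolated critical point, and is therefore strict.
By Lemma~\ref{lem:geom}(ii), $\|g(y)\|\ge\mu'\|y-\xi^*\|\ge c\Delta(y)^{1/2}$ near $\xi^*$.
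After decreasing $r_0$, this is (A3) with $\cS=\{\xi^*\}$ and $p=2$.
\end{remark}

The transient part of our bounds is
\[ T_k(r)=\begin{cases}(1-\tau\mu^2/8)^{k/2}\,r&\text{if }p=2,\\ \min\{r^{2/p},k^{-1/(p-2)}\}&\text{if }p>2.\end{cases} \]

\begin{proposition}\label{prop:inexact}
Assume (A1)--(A3). Let $y^0,\dots,y^K\in\cM$ satisfy $\dist(y^0,\cS)\le r$ and
\begin{equation}\label{eq:inexact}
\|y^{k+1}-y^k+\tau g(y^k)\|\le\frac\tau4\|g(y^k)\|+\gamma\qquad\text{for }0\le k<K.
\end{equation}
If $r,\gamma\le c$, then $\dist(y^k,\cS)\le C\big(T_k(r)+\gamma^{1/(p-1)}\big)$ for $0\le k\le K$.
\end{proposition}

\begin{proof}
Write $g_k=g(y^k)$, $\Delta_k=\cE(y^k)-\cE^*$ and $y^{k+1}-y^k=-\tau g_k+e$.
By Lemma~\ref{lem:geom}(ii), the bound $2L^2/r_0\le1/(8\tau)$ and Young's inequality,
\[ \Delta_{k+1}-\Delta_k\le-\frac\tau2\|g_k\|^2+\frac2\tau\|e\|^2\le-\frac\tau4\|g_k\|^2+\frac{4\gamma^2}{\tau}. \]
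Put $b=\tau\mu^2/8$ and $q=2-2/p$, and define $\bar\Delta$ by $b\bar\Delta^q=4\gamma^2/\tau$.
Then $\bar\Delta^{1/p}=C\gamma^{1/(p-1)}$, and we may assume $\bar\Delta\le1$.
While $\dist(y^k,\cS)\le r_0/4$, assumption (A3) gives
\begin{equation}\label{eq:dichotomy}
\Delta_{k+1}\le\Delta_k-b\Delta_k^q\ \text{ if }\Delta_k\ge\bar\Delta,\qquad\Delta_{k+1}\le2\bar\Delta\ \text{ if }\Delta_k<\bar\Delta.
\end{equation}
In particular $\Delta_{k+1}\le\max\{Cr^2,2\bar\Delta\}$.
Each step has length at most $\frac54\tau L+\gamma\le r_0/4$, so Lemma~\ref{lem:geom}(iii) applies to $y^{k+1}$.
For small $r$ and $\gamma$ it gives $\dist(y^{k+1},\cS)\le r_0/4$.
By induction, \eqref{eq:dichotomy} holds for all $k<K$.

Once $\Delta_k\le2\bar\Delta$, this bound persists.
Until then $\Delta_k\le(1-b)^k\Delta_0$ if $p=2$.
If $p>2$, convexity of $x\mapsto x^{1-q}$ gives $\Delta_{k+1}^{1-q}\ge\Delta_k^{1-q}+(q-1)b$, so that $\Delta_k\le\min\{\Delta_0,Ck^{-p/(p-2)}\}$.
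We conclude using $\Delta_0\le Cr^2$ and $\dist(y^k,\cS)\le C\Delta_k^{1/p}$.
\end{proof}

\subsection{Gradient descent on unknown manifolds}\label{subsec:Unknown}

Now only a finite set $\cX=\{x_i\}_{i=1}^n\subset\cM$ and the dimension $d$ are known.
Fix an integer $m\ge s-1$ and a number $\eta\in(0,\eta_0]$, where $\eta_0=\eta_0(d,m)\le1/12$ comes from Lemma~\ref{lem:chart}.
Let $\mathbf b(u)$ be the vector of monomials of degree at most $m$ in $u\in\R^d$.
Ties below are broken by a fixed rule.

Given an anchor $a\in\cX$ and a radius $\eps\in\{1,\frac12,\frac14,\dots\}$, let $Y$ be a maximal $\eta\eps$-separated subset of $\cX\cap B(a,\eps)$.
Let the columns of $\Sigma\in\R^{D\times d}$ be $d$ leading orthonormal eigenvectors of $\sum_{x\in Y}(x-a)(x-a)^\top$, and put
\[ u_x=\eps^{-1}\Sigma^\top(x-a),\qquad H=\sum_{x\in Y}\mathbf b(u_x)\mathbf b(u_x)^\top. \]
We call $(a,\eps)$ \emph{admissible} if $H\succeq I$, which can be checked from the data.
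Its chart is then the least squares polynomial
\begin{equation}\label{eq:chart}
\Psi(u)=\sum_{x\in Y}w_x(u)\,x,\qquad w_x(u)=\mathbf b(u/\eps)^\top H^{-1}\mathbf b(u_x).
\end{equation}

For $z\in\R^D$, let $a$ be the sample nearest to $z$.
Take the smallest $\eps$ such that $(a,\eps)$ is admissible and $u=\Sigma^\top(z-a)$ satisfies $\|u\|\le\eps$.
(Very small radii give $Y=\{a\}$ and are not admissible.)
Set $\widehat P(z)=\Psi(u)$, and let $\widehat\Pi(z)$ be the orthogonal projection onto the range of $D\Psi(u)$.
From an initial guess $\tilde\xi^0$, the scheme is
\begin{equation}\label{eq:scheme}
\xi^k=\widehat P(\tilde\xi^k),\qquad\tilde\xi^{k+1}=\xi^k-\tau\,\widehat\Pi(\tilde\xi^k)\,G^k,
\end{equation}
where $G^k=\nabla\cE(\xi^k)$ unless stated otherwise.
This is the two-step iteration of~\cite{HKT} with a full step back to the manifold, and with charts in place of averaged PCA projections.

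\begin{lemma}\label{lem:chart}
Assume (A1). There is $\eta_0=\eta_0(d,m)$ such that the following holds for $\eta\le\eta_0$, $a\in\cX$ and $\eps\le c$.
\begin{enumerate}
\item[(i)] If $\dist(y,\cX)\le\eta\eps$ for all $y\in\cM\cap B(a,\eps)$, then $(a,\eps)$ is admissible.
\item[(ii)] If $(a,\eps)$ is admissible, then $\|\Sigma\Sigma^\top-\Pi_a\|\le C\eps$.
Moreover, there are a constant $r_1>0$ and a $2$-Lipschitz map $\Gamma\colon B(0,r_1)\subset\R^d\to\cM$ with $\Sigma^\top(\Gamma(u)-a)=u$, and with $\Gamma(\Sigma^\top(x-a))=x$ for $x\in\cM\cap B(a,r_1)$, such that for $\|u\|\le\eps$
\[ \sum_{x\in Y}|w_x(u)|\le C,\qquad\|\Psi(u)-\Gamma(u)\|\le C\eps^s,\qquad\|D\Psi(u)-D\Gamma(u)\|\le C\eps^{s-1}. \]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Q=\Sigma\Sigma^\top$.
By (A1) the points $\Pi_a(x-a)$, $x\in Y$, are $\eta\eps/2$-separated in a $d$-dimensional ball of radius $\eps$, so $\#Y\le(5/\eta)^d$.
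The optimality of PCA gives
\[ \sum_{x\in Y}\|(I-Q)(x-a)\|^2\le\sum_{x\in Y}\|(I-\Pi_a)(x-a)\|^2\le C\eps^4, \]
and therefore
\begin{equation}\label{eq:PCA}
\|(Q-\Pi_a)(x-a)\|\le C\eps^2\qquad\text{for all }x\in Y.
\end{equation}

(i) Let $v\in\cT_a\cM$ with $\|v\|\le\eps/2$.
The point $a+v+\varphi_a(v)$ lies in $B(a,3\eps/4)$, so it is within $2\eta\eps$ of some $x\in Y$.
Thus $\|v-\Pi_a(x-a)\|\le2\eta\eps$, and~\eqref{eq:PCA} gives $\|v/\eps-\Sigma u_x\|\le3\eta$ for small $\eps$.
Taking $\|v\|=\eps/2$ and using $\eta\le1/12$ shows that $\|\Sigma^\top v\|\ge\|v\|/2$ on $\cT_a\cM$.
It follows that every point of $B(0,1/4)\subset\R^d$ is within $3\eta$ of some $u_x$.

By equivalence of norms on polynomials, there is $\beta=\beta(d,m)>0$ such that for each unit vector $\mathbf c$ we have $|\langle\mathbf c,\mathbf b(u)\rangle|\ge\beta$ on some ball of radius $\beta$ inside $B(0,1/4)$.
If $6\eta\le\beta$, a comparison of volumes shows that this ball contains at least $(\beta/(6\eta))^d$ of the points $u_x$.
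Hence $\mathbf c^\top H\mathbf c\ge\beta^2(\beta/(6\eta))^d$, which is at least $1$ if $\eta_0$ is small.

(ii) Admissibility implies $\sum_xu_xu_x^\top\succeq I$.
So each unit vector $e\in\R^d$ can be written as $\sum_x\alpha_xu_x$ with $\sum_x\alpha_x^2\le1$.
By~\eqref{eq:PCA},
\[ \|(I-\Pi_a)\Sigma e\|\le\eps^{-1}\sum_{x\in Y}|\alpha_x|\,\|(I-\Pi_a)Q(x-a)\|\le C\eps. \]
As $Q$ and $\Pi_a$ have the same rank, $\|Q-\Pi_a\|\le C\eps$.

Let $r_1=\frac12\min\{r_0,1/(10L)\}$ and $J(v)=\Sigma^\top(v+\varphi_a(v))$ for $v\in\cT_a\cM\cap B(0,2r_1)$.
The singular values of $DJ(0)$ lie in $[\frac9{10},1]$, and $\|DJ(v)-DJ(0)\|\le\frac1{10}$.
So $J$ is injective, its image contains $B(0,r_1)$, and $J^{-1}$ is $\frac54$-Lipschitz.
Differentiating $D(J^{-1})=(DJ)^{-1}\circ J^{-1}$ gives $\|J^{-1}\|_{\Ck{s}}\le C$.
The map $\Gamma=a+J^{-1}+\varphi_a\circ J^{-1}$ is $2$-Lipschitz, satisfies the two stated identities, and has $\|\Gamma-a\|_{\Ck{s}}\le C$.

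Let $\Gamma_0$ be the Taylor polynomial of $\Gamma$ at $0$ of degree $\lceil s\rceil-1\le m$.
On $B(0,\eps)$ we have $\|\Gamma-\Gamma_0\|\le C\eps^s$ and $\|D\Gamma-D\Gamma_0\|\le C\eps^{s-1}$.
The weights in~\eqref{eq:chart} reproduce polynomials of degree at most $m$, and $x=\Gamma(\eps u_x)$ for $x\in Y$.
Therefore
\[ \Psi(u)-\Gamma_0(u)=\sum_{x\in Y}w_x(u)\,(\Gamma-\Gamma_0)(\eps u_x). \]
Since $\|H^{-1}\|\le1$ and $\#Y\le C$, we have $\sum_x|w_x|\le C$ and $\sum_x\|\nabla w_x\|\le C/\eps$ on $B(0,\eps)$.
The remaining bounds follow.
\end{proof}

Next we show that the data-driven radius is at most a multiple of the local spacing of the cloud.

\begin{lemma}\label{lem:consistency}
Assume (A1). There is a constant $\lambda_0\in(0,1/4]$ with the following property.
Let $\dist(z,\cM)\le\lambda_0$, let $\bar z$ be the point of $\cM$ nearest to $z$, and let $0<\lambda\le\lambda_0$.
Suppose that $\dist(x,\cX)\le\eta\lambda$ for all $x\in\cM\cap B(\bar z,3\lambda)$.
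Then $\widehat P(z)$ and $\widehat\Pi(z)$ are defined, using a radius $\eps\le2\lambda$, and there is $y\in\cM$ with
\[ \|y-\bar z\|\le\min\{\lambda,\dist(z,\cM)\},\qquad\|\widehat P(z)-y\|\le C\lambda^s,\qquad\|\widehat\Pi(z)-\Pi_y\|\le C\lambda^{s-1}. \]
\end{lemma}

\begin{proof}
The vector $z-\bar z$ is normal to $\cM$ at $\bar z$.
By Lemma~\ref{lem:geom}(i), for small $\lambda_0$ and all $x\in\cM$,
\[ \tfrac12\|x-\bar z\|^2\le\|z-x\|^2-\|z-\bar z\|^2\le2\|x-\bar z\|^2. \]
Thus $\bar z$ is unique, and the sample $a$ nearest to $z$ satisfies $\|a-\bar z\|\le2\dist(\bar z,\cX)\le\lambda/2$.
If $(a,\eps)$ is admissible and $\eps\le2\lambda$, then $\|\Sigma\Sigma^\top-\Pi_{\bar z}\|\le C\lambda$ by Lemmas~\ref{lem:chart}(ii) and~\ref{lem:geom}(i).
For small $\lambda_0$ this gives
\begin{equation}\label{eq:offset}
\|\Sigma^\top(z-\bar z)\|\le C\lambda\dist(z,\cM)\le\tfrac12\min\{\lambda,\dist(z,\cM)\}.
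\end{equation}
The dyadic radius in $[\lambda,2\lambda)$ is admissible by Lemma~\ref{lem:chart}(i), and for it $\|\Sigma^\top(z-a)\|\le\lambda$ by~\eqref{eq:offset}.
So the selected radius exists and is at most $2\lambda$.

For the selected chart put $u=\Sigma^\top(z-a)$ and $y=\Gamma(u)$.
Since $\bar z=\Gamma(\Sigma^\top(\bar z-a))$ and $\Gamma$ is $2$-Lipschitz, \eqref{eq:offset} gives the first bound.
The second is contained in Lemma~\ref{lem:chart}(ii).
Polynomial reproduction gives $\Sigma^\top(\Psi(\cdot)-a)=\mathrm{id}$.
So both $D\Psi(u)$ and $D\Gamma(u)$ are right inverses of $\Sigma^\top$, and their singular values are at least $1$.
The projections onto their ranges therefore differ by at most $\|D\Psi(u)-D\Gamma(u)\|\le C\lambda^{s-1}$.
\end{proof}

We give two convergence theorems.
The first is deterministic and allows errors in the gradient.

\begin{theorem}\label{thm:det}
Assume (A1)--(A3). There are constants $\kappa,c_0\in(0,1)$ and $C$ such that the following holds.
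Let $0<\rho\le r_0$ and $0<h\le c_0\rho$, and suppose that
\begin{equation}\label{eq:graded}
\dist(y,\cX)\le h+\kappa\dist(y,\cS)\qquad\text{for all $y\in\cM$ with }\dist(y,\cS)\le\rho.
\end{equation}
Suppose also that $r:=\dist(\tilde\xi^0,\cS)\le c_0\rho^{p/2}$, and that $\|G^k-\nabla\cE(\xi^k)\|\le\zeta\le c_0\rho^{p-1}$ at each step.
Then the scheme~\eqref{eq:scheme} is well defined, and
\[ \dist(\xi^k,\cS)\le C\Big(T_k(r)+\big(\omega(h)+\zeta\big)^{1/(p-1)}\Big)\qquad\text{for all }k\ge0. \]
\end{theorem}

\begin{proof}
We shadow the iterates by points of $\cM$ that satisfy~\eqref{eq:inexact}.
We require $c_0\le\kappa\le\eta\lambda_0/18$, and choose $\kappa$ first and $c_0$ afterwards.
Put $\Lambda(y)=h+\kappa\dist(y,\cS)$.

\paragraph{Shadow points.}
Let $\dist(z,\cS)\le\lambda_0\rho$ and put $\lambda=2\Lambda(\bar z)/\eta$.
Then $\dist(\bar z,\cS)\le\rho/2$ and $\lambda\le\lambda_0\rho/6$.
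For $x\in\cM\cap B(\bar z,3\lambda)$, condition~\eqref{eq:graded} gives $\dist(x,\cX)\le\eta\lambda/2+3\kappa\lambda\le\eta\lambda$.
Let $y$ be the point given by Lemma~\ref{lem:consistency}.
From $\Lambda(\bar z)\le\Lambda(y)+\kappa\lambda$ we get $\lambda\le3\Lambda(y)/\eta$.
Hence, with $C$ independent of $\kappa$,
\begin{equation}\label{eq:shadow}
\|y-z\|\le2\dist(z,\cM),\quad\|\widehat P(z)-y\|\le C\Lambda(y)^s,\quad\|\widehat\Pi(z)-\Pi_y\|\le C\Lambda(y)^{s-1}.
\end{equation}
We call $y$ the shadow of $z$.

\paragraph{The error in one step.}
Suppose that $\tilde\xi^k$ has a shadow $y^k$ with $d_k:=\dist(y^k,\cS)\le r_0/2$.
Write $\Lambda_k=\Lambda(y^k)$, $\widehat\Pi=\widehat\Pi(\tilde\xi^k)$ and $e^k=\tilde\xi^{k+1}-y^k+\tau g(y^k)$. Then
\[ e^k=(\xi^k-y^k)-\tau\widehat\Pi\big(G^k-\nabla\cE(y^k)\big)-\tau(\widehat\Pi-\Pi_{y^k})\nabla\cE(y^k). \]
Since $\|\nabla\cE(y^k)\|\le\ell+Ld_k$, we obtain from~\eqref{eq:shadow} that
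\[ \|e^k\|\le C\Lambda_k^{s-1}(\Lambda_k+\ell+d_k)+\zeta. \]
If $\kappa d_k\le h$, the first term is at most $C\omega(h)/\kappa$.
Otherwise $\Lambda_k\le2\kappa d_k$, and the first term is at most
\[ C\kappa d_k^{s-1}\le C\kappa d_k^{p-1}\le C'\kappa\|g(y^k)\|, \]
by $p\le s$ and Lemma~\ref{lem:geom}(iii).
We now fix $\kappa$ so that $C'\kappa\le\tau/24$.
In both cases
\begin{equation}\label{eq:onestep}
3\|e^k\|\le\frac\tau8\|g(y^k)\|+\gamma,\qquad\gamma:=C\big(\omega(h)+\zeta\big).
\end{equation}
Our hypotheses give $\gamma\le Cc_0\rho^{p-1}$.

\paragraph{Induction.}
The point $\tilde\xi^0$ has a shadow $y^0$, and $d_0\le3r$.
Suppose that the shadows $y^0,\dots,y^k$ exist and satisfy~\eqref{eq:inexact}.
For small $c_0$, Proposition~\ref{prop:inexact} gives
\begin{equation}\label{eq:dk}
d_k\le C\big(T_k(r)+\gamma^{1/(p-1)}\big)\le C\big(c_0^{2/p}+c_0^{1/(p-1)}\big)\rho.
\end{equation}
If $c_0$ is small enough, independently of $k$, then~\eqref{eq:onestep} applies and $\dist(\tilde\xi^{k+1},\cS)\le Cd_k+\gamma\le\lambda_0\rho$.
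So $\tilde\xi^{k+1}$ has a shadow $y^{k+1}$.
Lemma~\ref{lem:geom}(i) gives $\dist(\tilde\xi^{k+1},\cM)\le\frac L2\tau^2\|g(y^k)\|^2+\|e^k\|$.
Using~\eqref{eq:shadow}, \eqref{eq:onestep} and $\tau L^2\le1/8$,
\[ \|y^{k+1}-y^k+\tau g(y^k)\|\le L\tau^2\|g(y^k)\|^2+3\|e^k\|\le\frac\tau4\|g(y^k)\|+\gamma. \]
This closes the induction, so~\eqref{eq:dk} holds for all $k$.
The theorem follows since $\dist(\xi^k,\cS)\le d_k+C\Lambda_k^s\le C(d_k+h^s)$.
\end{proof}

When $\cS$ is a point, \eqref{eq:graded} imposes only a bounded number of conditions at each dyadic scale.
This is why no logarithm appears in the next lemma.

\begin{lemma}\label{lem:random}
Assume (A1). Let $\cS=\{\xi^*\}$ and $0<\rho\le r_0$, and let $x_1,\dots,x_n\in\cM$ be i.i.d.\ with
\[ \mathbb P\big(x_1\in B(y,r)\big)\ge\nu_0(r/\rho)^d\qquad\text{for all }y\in\cM\cap B(\xi^*,\rho),\ 0<r\le\rho. \]
There is $C$ such that, if $t\ge1$ and $h:=C\rho(t/n)^{1/d}\le\rho$, then~\eqref{eq:graded} holds with probability at least $1-e^{-t}$.
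\end{lemma}

\begin{proof}
For $j\ge0$ let $A_j$ consist of those $y\in\cM\cap B(\xi^*,\rho)$ with $2^jh\le h+\kappa\|y-\xi^*\|<2^{j+1}h$.
This set lies in $B(\xi^*,2^{j+1}h/\kappa)$ and in the Lipschitz graph of $\varphi_{\xi^*}$.
It is therefore covered by at most $C'\kappa^{-d}$ balls of radius $2^{j-1}h$ centred in $A_j$, and this radius is at most $\rho$ when $A_j\ne\emptyset$.
If all these balls contain a sample, then~\eqref{eq:graded} holds.
The probability that one of them does not is at most
\[ C'\kappa^{-d}\sum_{j\ge0}\exp\big(-\nu_0(2^{j-1}C)^dt\big), \]
which is at most $e^{-t}$ for all $t\ge1$ if $C$ is large.
\end{proof}

The second convergence theorem is our improvement of~\eqref{eq:HKT}.
Its sampling assumption holds whenever $\nu$ has a density that is bounded below.
\begin{itemize}
\item[(A4)] $\nu$ is a probability measure on $\cM$ with $\nu(B(y,r))\ge\nu_0(r/r_0)^d$ for all $y\in\cM$ and $0<r\le r_0$.
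\end{itemize}

\begin{theorem}\label{thm:main}
Assume (A1)--(A4) with $\cS=\{\xi^*\}$, let $x_1,\dots,x_n$ be i.i.d.\ with law $\nu$, and let $1\le t\le cn$.
With probability at least $1-e^{-t}$, for every initial guess with $r=\dist(\tilde\xi^0,\cS)\le c$ and every $k\ge0$,
\begin{equation}\label{eq:main}
\dist(\xi^k,\cS)\le C\,T_k(r)+C\left[\ell\Big(\frac tn\Big)^{\frac{s-1}{d}}+\Big(\frac tn\Big)^{\frac sd}\right]^{\frac1{p-1}}.
\end{equation}
For general $\cS$, and $t+\log n\le cn$, the bound~\eqref{eq:main} holds with $t+\log n$ in place of $t$, on an event of probability at least $1-e^{-t}$ that does not depend on $\cE$ or $\cS$.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:random} and Theorem~\ref{thm:det} with $\rho=r_0$ and $\zeta=0$.
For the second, put $h=C((t+\log n)/n)^{1/d}$.
By (A4), a maximal $h/2$-separated subset of $\cM$ has at most $C'h^{-d}$ points, and the ball of radius $h/2$ around any one of them misses $\cX$ with probability at most $e^{-cnh^d}$.
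For large $C$ we thus have $\sup_{y\in\cM}\dist(y,\cX)\le h$ with probability at least $1-e^{-t}$.
This implies~\eqref{eq:graded} for every $\cS$.
\end{proof}

The scheme does not use $p$, $\ell$, $\mu$ or $\nu_0$, and one choice of $m$ serves every $s\in[2,m+1]$.
For $p=2$, the first term of~\eqref{eq:main} is below the second after $O(\log n)$ iterations.

\begin{remark}\label{rem:start}
For a fixed problem and large $n$, the condition on the initial guess can be relaxed in two ways.
If $\cS$ is the set of global minimisers, the sample of least energy has $\Delta\le Ch^2$ under~\eqref{eq:graded}, so by compactness it is a valid initial guess.

If instead~\eqref{eq:dissip} holds and $\tau$ is small, one may start anywhere in $\cM\cap B(\xi^*,r')$.
Indeed, let $P_\cM$ be the nearest point projection.
On this set the exact iteration $y\mapsto P_\cM(y-\tau g(y))$ multiplies $\|y-\xi^*\|$ by at most $1-\mu'\tau+O(\tau^2)$, by Lemma~\ref{lem:geom}.
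As the cloud becomes dense, Lemma~\ref{lem:consistency} shows that any fixed number of steps of~\eqref{eq:scheme} converges uniformly to the exact steps.
So Theorem~\ref{thm:main} applies after a number of steps that is independent of $n$.
\end{remark}

\subsection{Gradient descent with local refinement}\label{subsec:Refine}

We now let the algorithm request new samples near a point of its choice.
\begin{itemize}
\item[(A5)] For $z\in\R^D$ and $0<\rho\le r_0$ one can sample from a probability measure $\nu_{z,\rho}$ on $\cM$ such that $\nu_{z,\rho}(B(y,r))\ge\nu_0(r/\rho)^d$ for all $y\in\cM\cap B(z,2\rho)$ and $0<r\le\rho$.
\end{itemize}
For example, if $\nu$ has a density bounded above and below, one can condition $\nu$ on $B(z,3\rho)$ whenever this ball has positive measure.
Define
\[ \Omega_0(\alpha)=1,\qquad\Omega_j(\alpha)=\omega\big(\alpha\,\Omega_{j-1}(\alpha)\big)\quad\text{for }j\ge1. \]
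For fixed $R$ and $\ell$ we have, as $\alpha\to0$,
\begin{equation}\label{eq:theta}
\Omega_R(\alpha)\asymp\alpha^{\theta+\theta^2+\dots+\theta^R},\qquad\theta=\begin{cases}s-1&\text{if }\ell>0,\\ s&\text{if }\ell=0.\end{cases}
\end{equation}

Given a constant $C_1$, put $\alpha=C_1(t/n)^{1/d}$ and $\delta_j=\Omega_j(\alpha)$, and let $\hat\xi_0$ be an initial guess.
In round $j$ we draw $n$ new independent samples, from $\nu$ if $j=1$ and from $\nu_{\hat\xi_{j-1},\,\delta_{j-1}/c_0}$ if $j\ge2$.
We run~\eqref{eq:scheme} on these samples from $\hat\xi_{j-1}$ for $K_j=\lceil C_1\log(2\delta_{j-1}/\delta_j)\rceil$ steps, and set $\hat\xi_j=\xi^{K_j}$.

\begin{theorem}\label{thm:refine}
Assume (A1)--(A5) with $p=2$ and $\cS=\{\xi^*\}$.
There are constants $C_1$ and $c$ such that, if $1\le t\le cn$ and $\|\hat\xi_0-\xi^*\|\le c$, then for every $R\ge1$
\[ \mathbb P\Big(\|\hat\xi_R-\xi^*\|\le\Omega_R\big(C_1(t/n)^{1/d}\big)\Big)\ge1-Re^{-t}. \]
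The total number of gradient steps is at most $C(R+\log(1/\delta_R))$.
\end{theorem}

\begin{proof}
We choose $C_1$ below, and then $c$ so small that $(L+1)\alpha\le c_0r_0$.
As $\omega(h)\le(L+1)h$ for $h\le1$, we have $\delta_j\le c_0r_0\delta_{j-1}$ for all $j\ge1$.

Let $j\ge2$. Condition on the earlier rounds and suppose that $\|\hat\xi_{j-1}-\xi^*\|\le\delta_{j-1}$.
The radius $\rho=\delta_{j-1}/c_0$ is at most $r_0$, and $B(\xi^*,\rho)\subset B(\hat\xi_{j-1},2\rho)$.
By (A5) and Lemma~\ref{lem:random}, with probability at least $1-e^{-t}$ the new samples satisfy~\eqref{eq:graded} with $h=C\rho(t/n)^{1/d}$, and $h\le c_0\rho$ for small $c$.
Theorem~\ref{thm:det} then gives
\[ \|\hat\xi_j-\xi^*\|\le C(1-\tau\mu^2/8)^{K_j/2}\delta_{j-1}+C\omega\big(C(t/n)^{1/d}\delta_{j-1}\big), \]
with $C$ independent of $j$ and $C_1$.
For $j=1$ the same bound holds by Theorem~\ref{thm:main}.
Since $A\omega(h)\le\omega(Ah)$ for $A\ge1$, each term is at most $\delta_j/2$ when $C_1$ is large.
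A union bound over the rounds proves the first claim, and summing the $K_j$ proves the second.
\end{proof}

\section{Minimax Lower Bounds}\label{sec:Lower}

Throughout this section $\psi\colon\R^d\to[0,1]$ is a fixed smooth function that equals $1$ on $B(0,1/2)$ and is supported in $B(0,1)$.

\subsection{Any number of rounds}

An \emph{$R$-round algorithm} knows $\cE$ completely and may be randomised.
In each round it selects $n$ measures among $\nu$ and the $\nu_{z,\rho}$, based on the earlier rounds, and receives an independent sample from each.
After $R$ rounds it returns a point $\hat\xi\in\R^D$.
The case $R=1$ includes every estimator based on a single i.i.d.\ cloud.

\begin{theorem}\label{thm:lower}
Let $s\ge2$. There are $L,r_0,\mu,\nu_0$, depending only on $d$ and $s$, and for each $r\in(0,1)$ a constant $c=c(d,s,r)>0$, such that the following holds.
Let $D\ge2d+1$ and $\ell\in[0,1]$, or let $D\ge d+1$ and $\ell=1$.
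There is an energy $\cE$ such that, for all $n,R\ge1$ and every $R$-round algorithm, some manifold and samplers satisfy (A1)--(A5) with $p=2$ and $\cS=\{\xi^*\}$, and
\[ \mathbb P\Big(\|\hat\xi-\xi^*\|\ge\Omega_R\big(c\,(nR)^{-1/d}\big)\Big)\ge\frac12. \]
Here $\|\xi^*\|\le r$, and $\xi^*$ is the only critical point of $\cE$ on $\cM\cap B(0,1)$.
\end{theorem}

The last sentence ensures that the algorithm has a valid initial guess, namely the origin.
The proof follows the usual plan in oracle complexity~\cite{NY} of revealing one layer of a hard instance at a time.
Our layers are nested bumps which are affine near their centres, so that their curvatures do not accumulate.

\begin{proof}
We take $D=2d+1$, as further coordinates can be set to zero, and treat smaller $D$ at the end.
Write points as $(u,v,w)\in\R^d\times\R^d\times\R$ and let
\[ \cE(u,v,w)=\tfrac12\|u-v\|^2-\tfrac\ell2w. \]
Let $\cM_0$ be a smoothly embedded $d$-sphere in $\{v=0\}$ whose intersection with $B(0,4)$ is the flat disc $\{(u,0,0):\|u\|\le4\}$.
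In this proof $C$ depends only on $d$ and $s$.

\paragraph{A random manifold.}
Let $b\le1/16$ be a small constant, let $\alpha=(4nR)^{-1/d}$, and let $U_0,\dots,U_R$ be independent and uniform on the unit ball of $\R^d$.
Starting from $z_0=0$ and $h_0=1$, define for $0\le j\le R$
\begin{gather*}
z_{j+1}=z_j+b\,\omega(h_j)U_j,\qquad h_{j+1}=\alpha b\,\omega(h_j),\\
f_j(u)=b\,h_j^{s-1}\,\psi\Big(\frac{u-z_j}{h_j}\Big)\big(h_jU_j,\ 2\langle U_j,u-z_j\rangle\big)\in\R^d\times\R.
\end{gather*}
Put $f=f_0+\dots+f_R$, $z^*=z_{R+1}$ and $B_j=B(z_j,h_j)$.
Since $\omega(h)\le2h$ for $h\le1$,
\begin{equation}\label{eq:nested}
h_{j+1}\le h_j/8,\qquad B_{j+1}\subset B(z_j,h_j/4),\qquad\|z^*-z_j\|\le4bh_j\le h_j/4.
\end{equation}
Let $\chi$ be a fixed smooth function on $\R^D$ that equals $1$ on $B(0,2)$ and is supported in $B(0,3)$.
Define $\Phi(x)=x+\chi(x)(0,f(u))$ and $\cM=\Phi(\cM_0)$.
This replaces the flat disc by the graph of $f$.

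\paragraph{Smoothness.}
We claim that $\|f\|_{\Ck{s}}\le Cb$, uniformly in $R$.
Let $k=\lceil s\rceil-1$.
We have $\|D^if_j\|\le Cbh_j^{s-i}$ for $i\le k+1$, and for $i\le k$ these bounds sum geometrically in $j$.
If $s$ is an integer, then $D^sf_j$ is supported in the annulus $h_j/2\le\|u-z_j\|\le h_j$, because $f_j$ is affine inside it.
These annuli are disjoint by~\eqref{eq:nested}, so $\|D^sf\|\le Cb$.
If $s$ is not an integer, then
\[ \|D^kf(u)-D^kf(u')\|\le Cb\sum_j\min\{h_j^{s-k},\,h_j^{s-k-1}\|u-u'\|\}\le Cb\|u-u'\|^{s-k}, \]
by splitting the sum according to whether $h_j\le\|u-u'\|$.
This proves the claim.
For small $b$, the inverse function argument of Lemma~\ref{lem:chart} writes the graph of $f$ locally over each of its tangent planes with uniform bounds.
So (A1) and (A2) hold with fixed $L$ and $r_0$, and $\Phi$ is $2$-Lipschitz.

\paragraph{The minimiser.}
Let $F(u)=\cE(u,f(u))$ for $\|u\|\le4$. We claim that
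\begin{equation}\label{eq:gradF}
\|\nabla F(u)-(u-z^*)\|\le Cb\|u-z^*\|.
\end{equation}
Let $j\le R$ be the first index with $\|u-z_j\|\ge h_j/2$, and let $j=R+1$ if there is none.
Near $u$, the cutoffs of $f_0,\dots,f_{j-1}$ equal $1$, and $f_i=0$ for $i>j$.
If $f_j$ were absent, the gradient of $F$ would be
\[ u-\sum_{i<j}b\,(h_i^s+\ell h_i^{s-1})U_i=u-z_j. \]
This proves~\eqref{eq:gradF} when $j=R+1$.
Otherwise $f_j$, $Df_j$ and $z_j-z^*$ are all bounded by $Cbh_j$, while $\|u-z^*\|\ge h_j/4$.
So~\eqref{eq:gradF} holds again.

Choose $b$ so that $Cb\le1/2$ in~\eqref{eq:gradF}, and put $\xi^*=(z^*,f(z^*))$.
Then
\[ \tfrac14\|u-z^*\|^2\le F(u)-F(z^*)\le\|u-z^*\|^2,\qquad\|g(u,f(u))\|\ge\tfrac12\|\nabla F(u)\|\ge\tfrac14\|u-z^*\|. \]
At $\xi^*$ we have $u-v=\ell b\sum_jh_j^{s-1}U_j$, so $\|\nabla\cE(\xi^*)\|^2\le2(2b\ell)^2+\ell^2/4\le\ell^2$.
Hence (A3) holds with $p=2$ and $\mu=1/4$.
There is no other critical point in $B(0,1)$, and $\|\xi^*\|\le Cb\le r$ for small $b$.

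\paragraph{The samplers.}
The map $\pi(x)=x-\chi(x)(0,v,w)$ does not depend on $f$, is $K$-Lipschitz for a fixed $K$, and satisfies $\pi\circ\Phi=\mathrm{id}$ on $\cM_0$.
Let $\nu$ be the image under $\Phi$ of the uniform measure on $\cM_0$.
Let $\nu_{z,\rho}$ be the image under $\Phi$ of the uniform measure on $W=\cM_0\cap B(\pi(z),(2K+1)\rho)$, or $\nu$ if $W$ has zero volume.
The volume of $W$ is at most $C\rho^d$.
For $y\in\cM\cap B(z,2\rho)$ and $\rho'\le\rho$, the set $\cM_0\cap B(\pi(y),\rho'/2)$ lies in $W$ and is mapped by $\Phi$ into $B(y,\rho')$.
This gives (A5), and (A4) follows in the same way.

Every sample has the form $\Phi(x)$, where the law of $x\in\cM_0$ depends only on the request.
It therefore suffices to treat algorithms that choose $n$ points $u\in\R^d$ in each round and are told the values $f(u)$.
By conditioning on their internal randomness, we may take them to be deterministic.

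\paragraph{One layer per round.}
Consider a modified run in which the queries of round $j$ are answered using $f_0+\dots+f_{j-1}$, which depends only on $U_0,\dots,U_{j-1}$.
In this run the queries of round $j$ depend only on $U_0,\dots,U_{j-2}$.
Given these vectors, $z_j$ is uniform on a ball of radius $h_j/\alpha$.
So each query of round $j$ lies in $B_j$ with probability at most $\alpha^d$.
With probability at least $1-nR\alpha^d=3/4$, this happens for no query in any round.
The modified and true runs then coincide, because $f_j+\dots+f_R$ vanishes outside $B_j$.

The output of the modified run depends only on $U_0,\dots,U_{R-1}$.
Given these, $z^*$ is uniform on a ball of radius $b\,\omega(h_R)$.
So the $u$-component of the output is within $\frac b4\omega(h_R)$ of $z^*$ with probability at most $1/4$.
Hence, with probability at least $1/2$, the true run has error at least
\[ \tfrac b4\,\omega(h_R)\ge\tfrac b4\,\Omega_R(\alpha b)\ge\Omega_R(\alpha b^2/4). \]
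Here we used $\omega(h_0)\ge1$ and $\omega(Ah)\le A\omega(h)$ for $A\le1$.
As this probability is an average over $U_0,\dots,U_R$, it is at least $1/2$ for some fixed choice of them.

Finally, if $d+1\le D\le2d$ and $\ell=1$, we delete the coordinate $v$ and the first component of each $f_j$.
The proof then goes through with $h^{s-1}$ in place of $\omega(h)$, and $h^{s-1}\ge\omega(h/2)$ for $h\le1$.
\end{proof}

\begin{remark}\label{rem:rates}
For fixed $R$, Theorems~\ref{thm:main}, \ref{thm:refine} and~\ref{thm:lower} show that the minimax error at confidence $9/10$ is of order $\Omega_R(n^{-1/d})$ on the classes of Theorem~\ref{thm:lower}.
By~\eqref{eq:theta}, for fixed $\ell$ this is $n^{-(\theta+\dots+\theta^R)/d}$.

We may also let $R$ grow.
Taking $t=\log(10R)$ and $n=\lceil Ct\rceil$ in Theorem~\ref{thm:refine} gives $\delta_j\le(\delta_{j-1}/2)^\theta$ with $O(R\log(2R))$ samples in total.
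Conversely, any algorithm that uses $N$ samples is an $N$-round algorithm with $n=1$.
By Theorem~\ref{thm:lower} it can guarantee accuracy $\delta$ only if $\log(1/\delta)\le C(\theta+\dots+\theta^N)\log(2N)$, where $C$ now depends on $\ell$.
So the number of samples needed for accuracy $\delta\to0$ is $(\log\log(1/\delta))^{1+o(1)}$ if $\theta>1$, and $(\log(1/\delta))^{1+o(1)}$ if $\theta=1$.
\end{remark}

\subsection{A single point cloud}

For one cloud, Le Cam's two-point method, used for tangent spaces in~\cite{AL}, gives two further facts.
The rate $n^{-(s-1)/d}$ is not caused by a specially chosen energy, and the exponent $1/(p-1)$ in~\eqref{eq:main} is sharp.

\begin{proposition}\label{prop:twopoint}
Assume (A1) and (A2), and let $\nu$ have a density bounded above and below by positive constants.
Suppose that either
\begin{enumerate}
\item[(i)] $p=2$, both $\cM$ and $\cE$ are $\Ck{2}$, and $\xi^*$ is a local minimiser with positive definite Riemannian Hessian and $\nabla\cE(\xi^*)\ne0$; or
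\item[(ii)] $2\le p\le s$ and, near $\xi^*=0$, we have $\cM=\R^d\times\{0\}$ and $\cE=\frac1p\|u\|^p+w$, where $u$ denotes the first $d$ coordinates and $w$ the next one.
\end{enumerate}
For large $n$ there is a second triple $(\cM_n,\nu_n,\xi_n^*)$, with $\xi_n^*\to\xi^*$, such that both triples satisfy (A1)--(A4) for the energy $\cE$ with constants independent of $n$, and the following holds.
Every estimator based on $n$ i.i.d.\ samples has, for one of the two triples, error at least $c\,n^{-\frac{s-1}{d(p-1)}}$ with probability at least $1/4$.
Here $c>0$ may depend on $\cM$, $\cE$, $\xi^*$ and $\nu$.
\end{proposition}

\begin{proof}
Identify $\cT_{\xi^*}\cM$ with $\R^d$, and let $\mathbf n$ be the unit normal vector $\nabla\cE(\xi^*)/\|\nabla\cE(\xi^*)\|$.
For a small constant $b$, put $f(u)=-bh^{s-1}u_1\psi(u/h)\mathbf n$, so that $\|f\|_{\Ck{s}}\le Cb$.
We obtain $\cM_n$ by replacing $\varphi_{\xi^*}$ with $\varphi_{\xi^*}+f$, and let $\nu_n$ be the image of $\nu$ under this deformation.
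As before, (A1), (A2) and (A4) hold uniformly in $h$.
If $h=cn^{-1/d}$ with $c$ small, then with probability at least $1/2$ the deformation moves no sample, and the estimator returns the same point in both cases.
It remains to verify (A3) and to show that $\|\xi_n^*-\xi^*\|\asymp h^{(s-1)/(p-1)}$.
Let $F(u)=\cE(\xi^*+u+\varphi_{\xi^*}(u)+f(u))$.
The verification of (A3) below also covers the original triple, which is the case $b=0$.

In case (i), for small $b$ and $h$ we have $cI\preceq\nabla^2F\preceq CI$ on a fixed ball around $0$, and $\|\nabla F(0)\|=bh^{s-1}\|\nabla\cE(\xi^*)\|$.
So $F$ has a minimiser at distance of order $h^{s-1}$ from $0$, and strong convexity gives (A3).

In case (ii), $F(u)=\frac1p\|u\|^p-bh^{s-1}u_1$ on $B(0,h/2)$.
This convex function has the minimiser $u^*=(bh^{s-1})^{1/(p-1)}e_1$, which lies in $B(0,h/4)$ because $p\le s$ and $b$ is small.
On $B(0,h/2)$ we have $\langle\nabla F(u),u-u^*\rangle\ge2^{2-p}\|u-u^*\|^p$, and so for $u\ne u^*$
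\[ 0<F(u)-F(u^*)\le\|\nabla F(u)\|\,\|u-u^*\|\le C\|\nabla F(u)\|^{p/(p-1)}. \]
For $h/2\le\|u\|\le c$ we have $h^{s-1}\le(2\|u\|)^{p-1}$.
For small $b$ this gives $\|\nabla F(u)\|\ge\frac12\|u\|^{p-1}$ and $0<F(u)-F(u^*)\le C\|u\|^p$.
Thus (A3) holds in both regions.
\end{proof}

\section{Learned Operator Correction}\label{sec:Correction}

The application in~\cite{HKT} is a linear inverse problem whose forward operator $A$ is too expensive to evaluate repeatedly.
A network is trained to approximate $A^*A$, but it can be trusted only near the training set.
Our iterates are combinations $\xi^k=\sum_iw_i^kx_i$ of samples, with the weights from~\eqref{eq:chart}.
By linearity, the network is therefore needed only at the samples themselves; linearity is used in a similar way in~\cite{AKS}.

Let $x^\dagger\in\cM$ be the unknown and let $y^{\rm obs}$ be the data.
Let $N_i$ be the output of the learned normal operator at $x_i$.
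We assume that, for some $\mu_A>0$, all $i$ and all $x\in\cM$,
\begin{equation}\label{eq:IP}
\|y^{\rm obs}-Ax^\dagger\|\le\sigma,\qquad\|N_i-A^*Ax_i\|\le\zeta_0,\qquad\|A(x-x^\dagger)\|\ge\mu_A\|x-x^\dagger\|.
\end{equation}
We run~\eqref{eq:scheme} with $G^k=\sum_iw_i^kN_i-A^*y^{\rm obs}$, starting from the sample that minimises $\langle\frac12N_i-A^*y^{\rm obs},x_i\rangle$.

\begin{corollary}\label{cor:IP}
Assume (A1), (A4) and~\eqref{eq:IP}, with i.i.d.\ samples from $\nu$, and fix a sufficiently small $\tau$.
If $1\le t\le cn$ and $\sigma+\zeta_0\le c$, then with probability at least $1-e^{-t}$
\[ \|\xi^k-x^\dagger\|\le C\Big((1-c)^k+(t/n)^{s/d}+\sigma+\zeta_0\Big)\qquad\text{for all }k\ge0. \]
The constants depend also on $\mu_A$, $\|A\|$ and $\max_{x\in\cM}\|x\|$.
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:det} to $\cE(x)=\frac12\|A(x-x^\dagger)\|^2$ with $\cS=\{x^\dagger\}$ and $\ell=0$.
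After increasing $L$, (A2) holds.
By Lemma~\ref{lem:geom}(i) and~\eqref{eq:IP}, for $x\in\cM$ near $x^\dagger$,
\[ \langle g(x),x-x^\dagger\rangle\ge\|A(x-x^\dagger)\|^2-C\|x-x^\dagger\|^3\ge\cE(x). \]
After decreasing $r_0$, this gives (A3) with $p=2$.

We work on the event of Lemma~\ref{lem:random}, on which some sample is within $h=C(t/n)^{1/d}$ of $x^\dagger$.
Up to an additive constant, the quantity minimised by $\tilde\xi^0$ differs from $\cE(x_i)$ by at most $C(\sigma+\zeta_0)$.
So $\|\tilde\xi^0-x^\dagger\|^2\le C(h^2+\sigma+\zeta_0)$, and $\tilde\xi^0$ is a valid initial guess.
At each stage of the induction in Theorem~\ref{thm:det}, the chart that defines $\xi^k$ satisfies Lemma~\ref{lem:chart}(ii).
Thus $\sum_i|w_i^k|\le C$, and $\|G^k-\nabla\cE(\xi^k)\|\le C\zeta_0+\|A\|\sigma$.
Theorem~\ref{thm:det} now gives the claim.
\end{proof}

Projected gradient methods that return a point of the data set, such as~\cite{GD}, cannot do better than $\dist(x^\dagger,\cX)$, which is of order at least $n^{-1/d}$ for a bounded density.
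The corollary replaces this by $n^{-s/d}$.

\section{Summary and Conclusions}\label{sec:Summary}

With locally adapted polynomial charts, the two-step scheme of~\cite{HKT} locates a stable minimiser to within $\ell n^{-(s-1)/d}+n^{-s/d}$, up to a constant, using a fixed step size.
Each round of local refinement feeds the previous error back into this formula.
Both statements are minimax optimal.
The first extends to degenerate minimisers and to gradients that are reliable only on the cloud.

The results concern noiseless samples and known $d$, and our constants grow at least exponentially with $d$.
The refinement schedule uses the constants in the assumptions, and its lower bound is a worst case over samplers satisfying (A5).
We have not treated $p>s$.
We also do not claim optimality for non-isolated minimisers, or for $p>2$ when $\ell$ is small.

\end{document}
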